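# A Short Proof of Asymptotic Normality for Kernel M-Estimators with Mixing Functional Spatial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic normality of the kernel M-estimator of Attouch, Chouaf and Laksaci (2012), for a bounded monotone score and a polynomially mixing random field, under small ball and smoothness conditions. Two telescoping identities compare the characteristic function of the score sum with its value under independence. No blocks are needed, and the polynomial lower bound on the small ball probability is dropped. The original proof uses three conditions that are absent from its statement: the small ball probability tends to zero, the local second moment of the score converges, and the mixing series converges over the whole lattice. We keep the first two and weaken the third. Counterexamples show that none of the three can be omitted and that our mixing exponent is optimal.

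**Keywords:** Asymptotic normality, characteristic function, functional data, kernel estimate, M-estimation, mixing random field, small ball probability.

## 1. Introduction

Let $Z_{\mathbf j}=(X_{\mathbf j},Y_{\mathbf j})$, $\mathbf j\in\mathbb Z^N$, be a strictly stationary random field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and a Borel score function $\psi=\psi_x$. Using a regular conditional distribution, put

$$\Psi(x',t)=\mathbb E[\psi(Y,t)\mid X=x'].$$

The robust regression at $x$ is the zero $\theta=\theta(x)$ of $\Psi(x,\cdot)$, assumed to exist and to be unique.

Kernel estimates of $\theta$ for dependent observations were studied by Collomb and Härdle (1986). For functional regressors, asymptotic normality was obtained by Attouch *et al.* (2009) for independent data and by Attouch *et al.* (2010) for time series. The spatial theorem is due to Attouch, Chouaf and Laksaci (2012), hereafter ACL. Their proof follows the blocking scheme of Tran (1990). It involves $2^N$ families of blocks, three auxiliary sequences, and separate analyses of the variance and of the denominator.

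Blocks can be avoided. The simplest argument known to us for spatial kernel estimates is that of El Machkouri (2011), who adapts the Lindeberg method of Dedecker (1998) to density estimation; see El Machkouri *et al.* (2020) for regression. It replaces the summands by Gaussian variables, expands a test function, and controls the first and second order dependence terms with two different truncation radii. For time series, Bardet *et al.* (2008) reduce the central limit theorem to a sum of covariances between complex exponentials.

Our proof starts from the same covariances. We expand each of them by a second telescoping, as in the product inequality of Nakhapetyan (1987), which ACL apply to blocks taken in one fixed order. We apply it instead to single, uncentered observations, and we reorder the predecessors of each site by their distance from it. Such orderings appear in Dedecker (1998), Delyon (2009) and El Machkouri (2011). Every resulting term then obeys two bounds, one from mixing and one from the rarity of two simultaneous visits to a small ball. Summing the smaller bound disposes of the dependence, and only two moments of a single observation remain to be computed. The resulting estimate has the pairwise form of Newman's (1980) inequality for associated variables. The ingredients are therefore known, and our contribution is their combination.

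Read literally, the theorem of ACL is false, because three conditions used in its proof are missing from its statement. We prove it with these conditions, one of them weakened, and without its hypothesis (H7). Section 2 defines the estimate. Section 3 gives the theorem and derives it from two lemmas. Section 4 compares the hypotheses with those of ACL and presents the counterexamples, which play no part in the proof. The remaining proofs are in the appendix.

## 2. The Spatial Estimate

The field is observed on finite sets $\mathcal I_{\mathbf n}\subset\mathbb Z^N$ of cardinality $\hat n\to\infty$. These sets are rectangles in ACL, but their shape does not matter here. Given a kernel $K\ge0$ and a bandwidth $h=h_{\mathbf n}$, let

$$K_{\mathbf j}=K\big(h^{-1}d(x,X_{\mathbf j})\big),\qquad G(t)=\sum_{\mathbf j\in\mathcal I_{\mathbf n}}K_{\mathbf j}\,\psi(Y_{\mathbf j},t).$$

The score is monotone in $t$. After a change of sign if necessary, we take it to be nondecreasing. We let $\hat\theta$ be any extended real random variable such that

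$$G(t)\le0\ \text{ for } t<\hat\theta,\qquad G(t)\ge0\ \text{ for } t>\hat\theta. \tag{2.1}$$

Any zero of $G$ satisfies (2.1), so the estimate of ACL is included. The choice $\inf\{t:G(t)>0\}$ is always available.

For finite sets of sites $E,E'$, let $\alpha(E,E')$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Z_{\mathbf j},\mathbf j\in E)$ and $B\in\sigma(Z_{\mathbf j},\mathbf j\in E')$. The mixing condition of ACL is

$$\alpha(E,E')\le C\min(\operatorname{Card}E,\operatorname{Card}E')\;\varphi\big(\operatorname{dist}(E,E')\big), \tag{2.2}$$

where $\varphi$ is nonincreasing and the distance is Euclidean. We need it only when $E$ is a single site.

## 3. Notations and Hypotheses

The letters $C,c$ denote positive constants that do not depend on $\mathbf n$ or on the sites. Write

$$\phi_x(r)=\mathbb P(d(x,X)<r),\qquad p=\phi_x(h),\qquad \tau=(\hat np)^{-1/2},\qquad A_{\mathbf j}=\{d(x,X_{\mathbf j})<h\}.$$

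We use the following hypotheses.

**(A1)** $\phi_x(r)>0$ for every $r>0$, and $p\to0$.

**(A2)** For some $a\ge1$ and all $\mathbf j\ne\mathbf k$, $\ \mathbb P(A_{\mathbf j}\cap A_{\mathbf k})\le Cp^{1+1/a}$.

**(A3)** $\Psi(x,\cdot)$ has a derivative $\Gamma\neq0$ at $\theta$. For some $b>0$ and all $(x',t)$ in a neighborhood of $(x,\theta)$, $\ |\Psi(x',t)-\Psi(x,t)|\le Cd^b(x,x')$.

**(A4)** $\psi$ is bounded, and $\psi(y,\cdot)$ is nondecreasing for each $y$.

**(A5)** $h\to0$, $\ \hat np\to\infty$, and $\phi_x(vh)/\phi_x(h)\to\beta_x(v)$ for each $v\in[0,1]$.

**(A6)** $K$ is Lipschitz on $[0,\infty)$ and vanishes on $[1,\infty)$. Moreover $\beta_1>0$, where

$$\beta_m=-\int_0^1(K^m)'(v)\,\beta_x(v)\,dv,\qquad m=1,2.$$

**(A7)** Condition (2.2) holds for singletons $E$, with $\varphi(r)=o(r^{-N(a+1)})$ as $r\to\infty$.

**(A8)** $\lambda_{\mathbf n}:=\mathbb E[K_{\mathbf 1}^2\psi^2(Y_{\mathbf 1},\theta)]\big/\mathbb E K_{\mathbf 1}^2\ \to\ \lambda:=\mathbb E[\psi^2(Y,\theta)\mid X=x]>0$.

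**Remarks on the assumptions.** Apart from $p\to0$, conditions (A1)–(A6) follow from (H1)–(H6) of ACL and the requirement that their asymptotic variance be defined and positive. As in the proof of their Lemma 3, the score $\psi_x$ is kept fixed when $x'$ varies, and the Hölder constants do not depend on $t$. The convergence in (A8) holds whenever $x'\mapsto\mathbb E[\psi^2(Y,\theta)\mid X=x']$ is continuous at $x$. Section 4 discusses $p\to0$, (A7) and (A8).

**Theorem 1.** *Assume (A1)–(A8) and $\hat nh^{2b}\phi_x(h)\to0$. Then*

$$\left(\frac{\hat n\,\phi_x(h)}{\sigma^2}\right)^{1/2}(\hat\theta-\theta)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),\qquad\text{where }\ \sigma^2=\frac{\beta_2\lambda}{(\beta_1\Gamma)^2}.$$

**Proof.** By monotonicity, $\Gamma>0$. Fix $u\in\mathbb R$ and put

$$z=\theta+u\tau,\qquad \xi_{\mathbf j}=\tau K_{\mathbf j}\,\psi(Y_{\mathbf j},z),\qquad S=\sum_{\mathbf j\in\mathcal I_{\mathbf n}}\xi_{\mathbf j}=\tau G(z).$$

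Since $K$ and $\psi$ are bounded,

$$|\xi_{\mathbf j}|\le C\tau\,\mathbf 1_{A_{\mathbf j}}. \tag{3.1}$$

Hence $\hat n\,\mathbb E|\xi_{\mathbf 1}|^3\le C\tau\to0$. Taylor's formula and Lemma 2 below give, for each real $s$,

$$\hat n\big(\mathbb Ee^{is\xi_{\mathbf 1}}-1\big)\longrightarrow is\beta_1\Gamma u-\tfrac12s^2\beta_2\lambda .$$

So $(\mathbb Ee^{is\xi_{\mathbf 1}})^{\hat n}$ tends to the exponential of the right side. By Lemma 1 below, $\mathbb Ee^{isS}$ has the same limit. Thus $S\xrightarrow{\mathcal D}\mathcal N(\beta_1\Gamma u,\beta_2\lambda)$.

We conclude by the usual inversion for monotone scores (Huber, 1964). By (2.1), $S>0$ implies $\hat\theta\le z$, and $\hat\theta<z$ implies $S\ge0$. Both $\mathbb P(S>0)$ and $\mathbb P(S\ge0)$ tend to $\Phi(u/\sigma)$, where $\Phi$ is the standard normal distribution function. Therefore

$$\limsup\mathbb P(\hat\theta-\theta<u\tau)\le\Phi(u/\sigma)\le\liminf\mathbb P(\hat\theta-\theta\le u\tau).$$

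This holds for every $u$, and $\Phi$ is continuous, so the theorem follows. □

The two lemmas, proved in the appendix, use the notation of this proof.

**Lemma 1.** *Under (A1), (A2), (A7) and (3.1), for each real $s$,*

$$\Big|\mathbb Ee^{isS}-\big(\mathbb Ee^{is\xi_{\mathbf 1}}\big)^{\hat n}\Big|\le\frac{Cs^2}{p}\sum_{\mathbf k\in\mathbb Z^N\setminus\{\mathbf 0\}}\min\big\{p^{1+1/a},\varphi(\|\mathbf k\|)\big\}\longrightarrow0 .$$

**Lemma 2.** *Under the hypotheses of Theorem 1, $\ \hat n\,\mathbb E\xi_{\mathbf 1}\to\beta_1\Gamma u\ $ and $\ \hat n\,\mathbb E\xi_{\mathbf 1}^2\to\beta_2\lambda>0$.*

## 4. Discussion

- ***Relation to the original statement.*** ACL take $a>1$ and $\delta>Na$, and they print the condition

  $$\sum_{i=1}^\infty i^\delta\varphi(i)<\infty. \tag{4.1}$$

  When proving their equation (5.9), however, they use

  $$\sum_{\mathbf k\in\mathbb Z^N}\|\mathbf k\|^\delta\varphi(\|\mathbf k\|)<\infty. \tag{4.2}$$

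  They also use $p\to0$, to make their radius $c_{\mathbf n}$ diverge, and (A8), through their variance limit (5.6).

  Since $\varphi$ is monotone, summing over the range from $r/2$ to $r$ shows that (4.1) gives $\varphi(r)=o(r^{-1-\delta})$ and that (4.2) gives $\varphi(r)=o(r^{-N-\delta})$. Theorem 1 therefore yields the following.

**Corollary 1.** *Assume the hypotheses of Theorem 1 of ACL, together with $p\to0$ and (A8). Its conclusion holds under (4.2). It also holds under (4.1) if $\delta\ge Na+N-1$, which is automatic when $N=1$. In neither case is their lower bound (H7), $p\ge\hat n^{\eta_0-1/(1+2N)}$, needed.*

- ***The three conditions cannot be omitted.*** In all our examples $K(v)=(1-v)_+$ and $\psi(y,t)=g(t-y)$, where $g$ is bounded, strictly increasing and equal to the identity on $[-2,2]$. The responses lie in $[-1,1]$ and have conditional mean zero. Then $\theta=0$ and $\Psi(x',t)=t$ for $|t|\le1$, so (A3) holds for every $b$. When $\sum K_{\mathbf j}>0$, we have $\hat\theta=\sum K_{\mathbf j}Y_{\mathbf j}/\sum K_{\mathbf j}$.

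  We take $h=\hat n^{-\gamma}$ with $\gamma>0$ small, so that (H7) holds in each example, and $b$ so large that $\hat nh^{2b}\to0$. The $\varepsilon$'s below are independent symmetric signs, independent of the other random ingredients.

  - *The condition $p\to0$.* Let $N=1$, $X_j\equiv x$ and $Y_j=(\varepsilon_j-\varepsilon_{j+1})/2$. Then $|\hat\theta|\le1/\hat n$, whereas the formula gives $\sigma^2=1/2$.

  - *The condition (A8).* Let the $X_{\mathbf j}$ be independent and uniform on $[0,1]$, with $x=0$ and $Y_{\mathbf j}=f(X_{\mathbf j})\varepsilon_{\mathbf j}$. Let $f(0)=1$, and let $f$ alternate between $1$ and $1/2$ on the intervals $(1/(k+1)!,\,1/k!]$. Along cubes, $\lambda_{\mathbf n}$ has the limit points $1$ and $1/4$. The proof of Theorem 1, applied along subsequences, gives two different normal limits.

  - *The mixing rate.* The exponent in (A7) cannot be lowered, by the next result.

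**Proposition 1.** *Let $a>1$ and $N<\kappa<N(a+1)$. Take cubic domains and the above $K,\psi,h$, with $0<\gamma<1/4$. There is a strictly stationary field satisfying (A1)–(A6), (A8), and (2.2) for all finite sets with $\varphi(r)=(1+r)^{-\kappa}$, for which $(\hat np)^{1/2}(\hat\theta-\theta)$ is not bounded in probability.*

Suppose that $Na<\delta<Na+N-1$, and choose $\delta+1<\kappa<N(a+1)$. For small $\gamma$, this field satisfies every printed hypothesis of ACL, including (4.1), but not their conclusion. Corollary 1 thus covers exactly those $(N,a,\delta)$ for which (4.1) is sufficient.

- ***Some particular cases.***

  - *The multivariate case.* Let $\mathcal F=\mathbb R^q$. Suppose that $X$ has a density that is continuous and positive at $x$, and that the pairs $(X_{\mathbf j},X_{\mathbf k})$, $\mathbf j\neq\mathbf k$, have uniformly bounded densities. Then $a=1$ and $\beta_x(v)=v^q$, and the rate in (A7) is $\varphi(r)=o(r^{-2N})$.

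  - *The functional time series case.* If $N=1$, number the sites chronologically in the proof of Lemma 1. Each site is then compared only with its past. So Theorem 1 holds with (A7) replaced by ordinary strong mixing at the rate $o(r^{-a-1})$.

## 5. Appendix

For complex variables we write $\operatorname{Cov}(U,V)=\mathbb E[UV]-\mathbb EU\,\mathbb EV$. We use the classical inequality of Ibragimov (1962),

$$|\operatorname{Cov}(U,V)|\le16\,\|U\|_\infty\|V\|_\infty\,\alpha(E,E'), \tag{5.1}$$

for $U$ and $V$ depending only on the sites of $E$ and $E'$, respectively. Indeed, real variables bounded by $1$ satisfy

$$\operatorname{Cov}(U,V)=\iint_{[-1,1]^2}\operatorname{Cov}(\mathbf 1_{U>y},\mathbf 1_{V>y'})\,dy\,dy',$$

and the complex case follows by separating real and imaginary parts.

**Proof of Lemma 1.** Number the sites $1,\dots,\hat n$ in any way, and let $r_{jk}$ be the distance between sites $j$ and $k$. Put

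$$V_j=e^{is\xi_j},\qquad U_j=V_j-1,\qquad P_j=V_1\cdots V_j .$$

Then $|V_j|=1$, and $|U_j|\le C|s|\tau\mathbf 1_{A_j}$ by (3.1). Since $\mathbb EP_j=\mathbb EV_j\,\mathbb EP_{j-1}+\operatorname{Cov}(U_j,P_{j-1})$, induction gives

$$\Big|\mathbb EP_{\hat n}-\prod_j\mathbb EV_j\Big|\le\sum_{j=2}^{\hat n}|\operatorname{Cov}(U_j,P_{j-1})|. \tag{5.2}$$

Fix $j$, and list the sites $k<j$ *from the farthest from $j$ to the nearest*, breaking ties arbitrarily. Let $W_{jk}$ be the product of the $V_l$ listed before $k$, an empty product being $1$. Telescoping along this list,

$$P_{j-1}=1+\sum_{k<j}U_kW_{jk},\qquad\text{so}\qquad\operatorname{Cov}(U_j,P_{j-1})=\sum_{k<j}\operatorname{Cov}(U_j,U_kW_{jk}). \tag{5.3}$$

Each term has two bounds. Because $|W_{jk}|=1$, (A2) gives

$$|\operatorname{Cov}(U_j,U_kW_{jk})|\le Cs^2\tau^2\big(\mathbb P(A_j\cap A_k)+p^2\big)\le Cs^2\tau^2p^{1+1/a}.$$

Because $U_kW_{jk}$ depends only on sites at distance at least $r_{jk}$ from $j$, (5.1) gives

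$$|\operatorname{Cov}(U_j,U_kW_{jk})|\le Cs^2\tau^2\varphi(r_{jk}).$$

Insert the smaller bound in (5.3) and (5.2). As $\hat n\tau^2=1/p$, this is the stated inequality.

To see that the bound tends to zero, fix $\epsilon>0$ and split the sum at $R=\epsilon p^{-1/(Na)}$, which tends to infinity. By (A7), $\sum_{\|\mathbf k\|>R}\varphi(\|\mathbf k\|)=o(R^{-Na})=o(p)$. Hence

$$\frac1p\sum_{\mathbf k\ne\mathbf 0}\min\big\{p^{1+1/a},\varphi(\|\mathbf k\|)\big\}\le CR^Np^{1/a}+o(1)=C\epsilon^N+o(1).$$

Now let $\epsilon\to0$. □

**Proof of Lemma 2.** For $m=1,2$ we have $K^m_{\mathbf 1}=-\int_0^1(K^m)'(v)\,\mathbf 1_{\{d(x,X_{\mathbf 1})<vh\}}\,dv$. Taking expectations, dominated convergence gives

$$p^{-1}\,\mathbb EK^m_{\mathbf 1}\to\beta_m .$$

By the Cauchy–Schwarz inequality, $\beta_2\ge\beta_1^2>0$.

The bandwidth condition says that $h^b=o(\tau)$. So (A3) gives, uniformly on $A_{\mathbf 1}$,

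$$\Psi(X_{\mathbf 1},z)=\tau(\Gamma u+o(1)),\qquad\Psi(X_{\mathbf 1},\theta)=o(\tau).$$

Consequently $\hat n\,\mathbb E\xi_{\mathbf 1}=(p\tau)^{-1}\mathbb E[K_{\mathbf 1}\Psi(X_{\mathbf 1},z)]\to\beta_1\Gamma u$.

Next, $\hat n\,\mathbb E\xi_{\mathbf 1}^2=p^{-1}\mathbb E[K_{\mathbf 1}^2\psi^2(Y_{\mathbf 1},z)]$. The score is bounded, and $\psi(y,z)-\psi(y,\theta)$ has the same sign for all $y$. Replacing $z$ by $\theta$ therefore changes this expression by at most

$$Cp^{-1}\big|\mathbb E\big[K_{\mathbf 1}\big(\Psi(X_{\mathbf 1},z)-\Psi(X_{\mathbf 1},\theta)\big)\big]\big|=O(\tau).$$

After the replacement it equals $\lambda_{\mathbf n}\,p^{-1}\mathbb EK_{\mathbf 1}^2$, which tends to $\beta_2\lambda$. □

This completes the proof of Theorem 1.

**Proof of Proposition 1.** *Construction.* We use a Boolean model of random balls. Attach to each site $\mathbf l$, all independently, a sign $\varepsilon_{\mathbf l}$, a uniform variable $\eta_{\mathbf l}$ on $[0,1]$, and a radius $R_{\mathbf l}$ with $\mathbb P(R_{\mathbf l}>r)=r^{-N-\kappa}$ for $r\ge1$. Say that $\mathbf l$ covers $\mathbf j$ if $\|\mathbf j-\mathbf l\|\le R_{\mathbf l}$. Each site covers itself and, by the Borel–Cantelli lemma, is covered by finitely many sites. Let $L(\mathbf j)$ be the covering site with the largest radius, and call that radius $\rho_{\mathbf j}$. Since $\sum_{\mathbf l}\max(r,\|\mathbf l\|)^{-N-\kappa}\asymp r^{-\kappa}$, independence gives

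$$\mathbb P(\rho_{\mathbf j}>r)\asymp r^{-\kappa},\qquad r\ge1 .$$

Take $\mathcal F=[0,1]$, $x=0$, and

$$X_{\mathbf j}=\min\big\{\eta_{\mathbf j},\ \rho_{\mathbf j}^{-\kappa a/(a+1)}\big\},\qquad Y_{\mathbf j}=\varepsilon_{L(\mathbf j)} .$$

The second entry of the minimum is below $h$ with probability $O(h^{1+1/a})$. Hence $h\le p\sim h$, $\ \beta_x(v)=v$, and $h^2\le\mathbb P(A_{\mathbf j}\cap A_{\mathbf k})\le Cp^{1+1/a}$. Given the $\sigma$-field $\mathcal G$ generated by all $R_{\mathbf l}$ and $\eta_{\mathbf l}$, each $Y_{\mathbf j}$ is a symmetric sign. Thus (A1)–(A6) and (A8) hold, with $\lambda=1$.

*Mixing.* Let $r=\operatorname{dist}(E,E')$. We may assume $r\ge2$, since smaller distances are absorbed by the constant. Let $H$ be the set of sites at distance less than $r/2$ from $E$, so that $\operatorname{Card}H\le Cr^N\operatorname{Card}E$. Recompute $(Z_{\mathbf j},\rho_{\mathbf j})$ on $E$ using only the sites of $H$, and on $E'$ using only the sites outside $H$. The two recomputed families are independent. They agree with the original ones unless some $\mathbf j\in E$ has $\rho_{\mathbf j}\ge r/2$ or some $\mathbf l\in H$ has $R_{\mathbf l}\ge r/2$. This event has probability at most $Cr^{-\kappa}\operatorname{Card}E$. By symmetry in $E$ and $E'$, (2.2) holds, even for the field $(Z_{\mathbf j},\rho_{\mathbf j})$.

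*Failure of tightness.* Define $m$ by $m^{-\kappa a/(a+1)}=h/2$. Then $m\to\infty$ and $m^N\le m^\kappa\le4h^{-2}=o(\hat n^{1/2})$.

Let $D$ count the sites of $\mathcal I_{\mathbf n}$ with $\rho_{\mathbf j}>m$. Each of them has $K_{\mathbf j}\ge1/2$. We have $\mathbb ED\asymp\hat nm^{-\kappa}$, which is of larger order than $\hat n^{1/2}$. Also $\operatorname{Var}D\le C\hat n$, by mixing and $\kappa>N$.

Let $B$ count the sites $\mathbf l$ with $R_{\mathbf l}>m$ that cover some site of $\mathcal I_{\mathbf n}$. The cube has side $\ell=\hat n^{1/N}\ge m$ for large $\hat n$. Separating the sites within distance $\ell$ of the cube from the others,

$$\mathbb EB\le C\hat nm^{-N-\kappa}+C\ell^{-\kappa}\le C\hat nm^{-N-\kappa}.$$

By the inequalities of Chebyshev and Markov, for large $\hat n$ the $\mathcal G$-measurable event

$$\Omega_{\mathbf n}=\Big\{D\ge\tfrac12\mathbb ED,\quad B\le8\,\mathbb EB,\quad\sum K_{\mathbf j}\le8\hat np\Big\}$$

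has probability at least $1/2$.

Write $\sum K_{\mathbf j}Y_{\mathbf j}=\sum_{\mathbf l}w_{\mathbf l}\varepsilon_{\mathbf l}$, where $w_{\mathbf l}$ is the sum of the $K_{\mathbf j}$ over those $\mathbf j\in\mathcal I_{\mathbf n}$ with $L(\mathbf j)=\mathbf l$. The sites counted by $B$ carry total weight at least $D/2$. So on $\Omega_{\mathbf n}$ the Cauchy–Schwarz inequality gives

$$\sum_{\mathbf l}w_{\mathbf l}^2\ge\frac{D^2}{4B}\ge c\,\hat nm^{N-\kappa}.$$

Given $\mathcal G$, the fourth moment of $\sum w_{\mathbf l}\varepsilon_{\mathbf l}$ is at most $3(\sum w_{\mathbf l}^2)^2$. By the Paley–Zygmund inequality, $(\sum w_{\mathbf l}\varepsilon_{\mathbf l})^2\ge\frac12\sum w_{\mathbf l}^2$ with conditional probability at least $1/12$. Hence, with probability at least $1/24$,

$$\hat np\,\hat\theta^2\ \ge\ c\,m^{N-\kappa}/p\ \asymp\ m^{N-\kappa/(a+1)} .$$

The last quantity tends to infinity because $\kappa<N(a+1)$. □
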